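# Minimax probability machines with optimal high-probability guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study how much a minimax probability machine must lose when the class means and covariance matrices are estimated from data. For inputs in a ball of radius $R$, with $m$ observations in the smaller class and confidence $1-\delta$, Cousins and Shawe-Taylor (Mach Learn 106:863–886, 2017) bound the worst-case misclassification rate by allowing for an uncertainty of order $R(\ln(1/\delta)/m)^{1/4}$. Under the same assumptions, and in any dimension, we reduce this to order $R(\ln(1/\delta)/m)^{1/2}$. We prove that no learning procedure can improve on this by more than a constant factor, even in the plane. We also prove that the rate is out of reach of class-wise confidence sets for the covariance matrices, which must lose a factor of order $\sqrt{\ln m}$ at fixed confidence. Our classifier solves a convex program in the empirical moments. A logarithmic barrier turns the auxiliary variables of this program into upper confidence bounds on the class standard deviations along the learned direction.

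**Keywords** Classification · Minimax probability machine · Moment uncertainty · Stability

## 1 Introduction

In this paper we consider binary classifiers that come with a guarantee, computed from the training data, on their future misclassification rate. The minimax probability machine (MPM) of Lanckriet et al. (2003) offers a guarantee that covers every pair of class-conditional distributions with given means $\bar x_0,\bar x_1$ and covariance matrices $\Sigma_0,\Sigma_1$. It can fail when estimates are substituted for these moments. The high-probability MPM (HP-MPM) of Cousins and Shawe-Taylor (2017) repairs this by building deviation bounds for the moments into the optimisation. Its authors found that the resulting penalties often left no meaningful solution, and they asked for tighter bounds.

We determine the correct order of the penalty. Suppose that the inputs have norm at most $R$ and that the smaller class has $m$ observations. Our procedure returns a hyperplane and a number $\kappa_*$. With probability at least $1-\delta$, the worst-case misclassification rate under the true moments is at most $1/(1+\kappa_*^2)$, and

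$$
\kappa_*\ \ge\ \sup_{\|v\|\le1}\frac{v^T(\bar x_1-\bar x_0)-\epsilon}{\sqrt{v^T\Sigma_1v}+\sqrt{v^T\Sigma_0v}+\epsilon},
\qquad \epsilon=CR\sqrt{\frac{\ln(2/\delta)}{m}}, \tag{1}
$$

where $C$ is an absolute constant. With $\epsilon=0$ the right-hand side is the value of the MPM that knows the moments. The procedure needs no knowledge of the separation or the spread of the classes, and the order of $\epsilon$ cannot be improved.

The main difficulty is that empirical standard deviations are not accurate to this order in all directions at once. We therefore bound them only along the direction that the optimisation selects. This direction depends on the sample, and we control the dependence through a stability argument that adapts to the unknown standard deviation of each class.

Section 2 reviews the MPM and earlier treatments of moment uncertainty. In Sect. 3 we introduce the new program and prove that its solution carries a valid guarantee. Section 4 gives the optimisation scheme and the main result, Theorem 2, and Sect. 5 covers kernels. The lower bounds are in Sect. 6, and Sect. 7 concludes.

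## 2 Minimax probability machines

Inputs lie in a separable real Hilbert space, whose inner product we write as $w^Tx$. For $j=0,1$, class $j$ has distribution $\mathcal D_j$, supported in the ball $\|x\|\le R$, with mean $\bar x_j$ and covariance $\Sigma_j$. A *sample* consists of $m_j$ draws from $\mathcal D_j$ for each $j$, all independent. Its empirical moments, normalised by $1/m_j$, are $\hat x_j$ and $\hat\Sigma_j$. We write

$$
m=\min(m_0,m_1),\qquad \Delta=\bar x_1-\bar x_0,\qquad \sigma_j(w)=\sqrt{w^T\Sigma_jw},\qquad s(w)=\sigma_0(w)+\sigma_1(w),
$$

and use $\hat\Delta,\hat\sigma_j,\hat s$ for the empirical versions. The MPM rests on the sharp one-sided Chebyshev inequality.

**Theorem 1** (Marshall and Olkin 1960; Lanckriet et al. 2003) *Over all distributions with mean $\bar x$ and covariance $\Sigma$, the supremum of $P(w^Tx\ge b)$ is*

$$
\frac{w^T\Sigma w}{w^T\Sigma w+(b-w^T\bar x)^2}
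$$

*if $w^T\bar x<b$, and is $1$ otherwise.*

For a hyperplane with $w^T\bar x_0<b<w^T\bar x_1$, let

$$
\kappa(w,b)=\min\left\{\frac{w^T\bar x_1-b}{\sigma_1(w)},\ \frac{b-w^T\bar x_0}{\sigma_0(w)}\right\}\in(0,\infty],
$$

and let $\kappa(w,b)=0$ for all other $(w,b)$. If points on the hyperplane count as errors, the larger of the two worst-case class error probabilities is $1/(1+\kappa(w,b)^2)$. Adding the two margins shows that

$$
\kappa(w,b)\le w^T\Delta/s(w)\quad\text{whenever }\kappa(w,b)>0, \tag{2}
$$

and the MPM maximises the ratio on the right.

Cousins and Shawe-Taylor (2017, Proposition 1 and Corollary 1) certify the largest $\kappa$ for which some $\|w\|\le1$ satisfies

$$
w^T\hat\Delta=\sum_{j=0}^1\sqrt{2A_j+\kappa^2\big(\hat\sigma_j(w)^2+A_j\big)},
\qquad A_j=\frac{2R^2}{\sqrt{m_j}}\Big(2+\sqrt{2\ln(2/\delta)}\Big). \tag{3}
$$

When the classes are concentrated along $w$, the allowance made in each mean and standard deviation has order $\sqrt{A_j}$, which decays as $m_j^{-1/4}$. Since $w^T\hat\Delta\le2R$ and $A_j\ge4R^2/\sqrt{m_j}$, equation (3) forces $\kappa^2\le\sqrt m$. The certified error is therefore never below $1/(1+\sqrt m)$, however well the classes are separated.

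The same issue arises for moment-based chance constraints. Calafiore and El Ghaoui (2006) and Comden et al. (2021) treat the mean more tightly than (3), but still add a term of order at least $m^{-1/2}$ to the variance. Delage and Ye (2010) use relative covariance bounds, which depend on the radius of the whitened data and hence on the dimension. The minimax risk classifiers of Mazuelas et al. (2022) have finite-sample guarantees for a different worst-case criterion.

The strongest applicable tools that we know of are the intrinsic-dimension Bernstein inequalities for operators (Minsker 2017; Martinez-Taboada and Ramdas 2026). Applied after regularised whitening, as in the analysis of ridge regression (Hsu et al. 2014), they bound $\sigma_j(w)-\hat\sigma_j(w)$ uniformly over the unit ball at order $R\sqrt{\ln(m_j/\delta)/m_j}$. We regard that rate as known and take it as the benchmark. Proposition 3 below shows that no refinement of these inequalities can remove its $\ln m_j$.

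Stability and exchangeability arguments avoid such logarithms in expectation for smooth losses (Srebro et al. 2010; Mourtada and Rosasco 2022). For algorithms that are uniformly stable in the sense of Bousquet and Elisseeff (2002), Nguyen-Cung and Nguyen (2026a; see also 2026b) removed the logarithm from the high-probability generalisation bound. That bound contains the range of the loss times $\sqrt{\ln(1/\delta)/m}$, which for squared projections is again of order $A_j$. We borrow an idea from their proof, as explained before Lemma 1.

## 3 High-probability MPMs at the optimal rate

Fix a confidence parameter $L\ge2$ and define the class uncertainties

$$
\lambda_j=6R\sqrt{L/m_j},\qquad \lambda=\lambda_0+\lambda_1 .
$$

We begin with two standard estimates. Shawe-Taylor and Cristianini (2003) show that $\|\hat x_j-\bar x_j\|\le R(2+\sqrt{2L})/\sqrt{m_j}$ with probability at least $1-e^{-L}$. In that event

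$$
\|\hat x_j-\bar x_j\|\le\lambda_j/2. \tag{4}
$$

Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) states that, with probability at least $1-e^{-L}$, the average of $n$ independent copies of $Y\in[0,c]$ is at most $EY+\sqrt{2L\,EY^2/n}+cL/(3n)$. For a fixed $\|v\|\le1$ take $Y=(v^T(x-\bar x_j))^2$, so that $c=4R^2$ and $EY^2\le4R^2\sigma_j(v)^2$. The average of $Y$ is at least $\hat\sigma_j(v)^2$, so with probability at least $1-e^{-L}$,

$$
\hat\sigma_j(v)\le\sigma_j(v)+R\sqrt{2L/m_j}\le\sigma_j(v)+\lambda_j/2. \tag{5}
$$

We parametrise the target level as $\kappa=\beta/(1-\beta)$. For $\beta\in[0,1]$ define the auxiliary functions

$$
h_\beta(w)=(1-\beta)w^T\Delta-\beta s(w),\qquad H(\beta)=\max_{\|w\|\le1}h_\beta(w),
$$

and let $\hat h_\beta,\hat H$ be their empirical versions. The maxima exist because the functions are continuous and concave and the ball is weakly compact. If (4) and (5) hold for both classes, then

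$$
h_\beta(v)\le\hat H(\beta)+\lambda/2\quad\text{for every }\beta\in[0,1]. \tag{6}
$$

For $\beta\in(0,1)$ our program is

$$
\min_{\|w\|\le1,\ \tau_0,\tau_1>0}\ -(1-\beta)w^T\hat\Delta+\frac\beta2\sum_{j=0}^1\left(\frac{\hat\sigma_j(w)^2}{\tau_j}+\tau_j\right)+\sum_{j=0}^1\lambda_j\left(\frac{\|w\|^2}{2}-\ln\tau_j\right). \tag{7}
$$

The $\tau_j$ are concomitant scale variables (Huber 1981; see Holland 2023 for their use in mean–standard deviation objectives). Without the last sum, minimising over them would leave $-\hat h_\beta(w)$.

The objective is strictly convex and tends to infinity as a $\tau_j$ tends to $0$ or $\infty$. Projecting $w$ onto the span of the sample cannot increase it. There is therefore a unique solution, which depends continuously on the sample. Differentiating in $\tau_j$ shows that the solution satisfies

$$
\beta\big(\tau_j^2-\hat\sigma_j(w)^2\big)=2\lambda_j\tau_j,
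\qquad\text{so that}\qquad
\max\{\hat\sigma_j(w),2\lambda_j\}\le\tau_j\le\hat\sigma_j(w)+2\lambda_j/\beta. \tag{8}
$$

The central fact is that $\tau_j$ also bounds the true standard deviation.

**Proposition 1** *Fix $\beta\in(0,1)$ and let $(w,\tau_0,\tau_1)$ solve (7). For each $j$, with probability at least $1-5e^{-L}$,*

$$
\sigma_j(w)\le\tau_j. \tag{9}
$$

The proof uses two lemmas. In the first we read the expectation of a product as an expected number of fixed points of a random map. This idea is due to Nguyen-Cung and Nguyen (2026a), who bound that number by a second-moment calculation under uniform stability. Here the influence of an observation depends on both the observation and the solution. We therefore count only fixed points that satisfy a gap condition, and show that there is at most one of these. The gap condition is checked by the reverse martingale form of an inequality of Daniels (1945).

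**Lemma 1** *Let $S=(x_1,\dots,x_n)$ consist of independent draws from $\mathcal D$, and let $E_y$ denote expectation over a fresh draw $y$. Let $\theta(S)$ take values in a separable metric space $(\Theta,d)$. Let $q(\theta,y)\in[0,q_0]$ with $q_0<1$, let $\pi(S)\in[0,1]$, and let $u(\theta,y)$ and $\omega(\theta,x,y)$ be bounded and non-negative, all maps being measurable. Suppose that for some $c<1$ the following hold for all values of the arguments.*

*(i) $q(\theta,y)-q(\theta',y)\le u(\theta,y)\,d(\theta,\theta')$.*

*(ii) If $S'$ is obtained from $S$ by replacing $x_i$ with $y_i$ for $i\in I$, then*

$$
d(\theta(S),\theta(S'))\le\sum_{i\in I}\omega(\theta(S),x_i,y_i).
$$

*(iii) $2\pi(S)\sum_{i=1}^nE_y\big[u(\theta(S),y)\,\omega(\theta(S),x_i,y)\big]\le c(1-q_0)$.*

*Then*

$$
E\prod_{i=1}^n\Big(1+\pi(S)\,E_yq(\theta(S),y)-q(\theta(S),x_i)\Big)\le\frac1{1-c}.
$$

*Proof* Draw $y_i,z_i\sim\mathcal D$ and $U_i$ uniform on $[0,1]$ for $i\le n$, all independently. For $J\subseteq\{1,\dots,n\}$, let $S_J$ have $z_i$ in the positions $i\in J$ and $y_i$ elsewhere, and put $\theta_J=\theta(S_J)$. Call $J$ *consistent* if

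$$
J=\{i:U_i<q(\theta_J,y_i)\}.
$$

For consistent $J$ and $i\in J$ define

$$
T_i=\frac{q(\theta_J,y_i)-U_i}{u(\theta_J,y_i)}\in(0,\infty],\qquad \omega_i=\omega(\theta_J,z_i,y_i).
$$

Call $J$ *isolated* if it is consistent and $\sum_{i\in J}\omega_i\mathbf 1\{T_i\le\varepsilon\}<\varepsilon/2$ for every $\varepsilon>0$.

We first show that at most one set is isolated. Suppose that $J\ne J'$ both are, and put $\varepsilon=d(\theta_J,\theta_{J'})$. This is positive, because a consistent set is determined by its parameter. For $i\in J\setminus J'$ we have $q(\theta_{J'},y_i)\le U_i<q(\theta_J,y_i)$, so $T_i\le\varepsilon$ by (i). The sample $S_{J\cap J'}$ is obtained from $S_J$ by replacing $z_i$ with $y_i$ for these $i$. Hence (ii) gives

$$
d(\theta_J,\theta_{J\cap J'})\le\sum_{i\in J\setminus J'}\omega_i<\varepsilon/2 .
$$

In the same way $d(\theta_{J'},\theta_{J\cap J'})<\varepsilon/2$, which contradicts the triangle inequality. With the convention $0^0=1$, it follows that

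$$
\sum_JE\big[\pi(S_J)^{|J|}\,\mathbf 1\{J\text{ is isolated}\}\big]\le1. \tag{10}
$$

We now bound each term from below. Fix $J$. The sample $S_J$ has the law of $S$ and is independent of $(y_i)_{i\in J}$ and the $U_i$. Condition on $S_J=S=(x_i)$ and on $(y_i)_{i\in J}$, and drop the arguments $S$ and $\theta(S)$. The probability that $J$ is consistent is

$$
\prod_{i\in J}q(y_i)\prod_{i\notin J}\big(1-q(x_i)\big).
$$

Suppose that this is positive and condition on consistency as well. Indices with $u(y_i)=0$ have $T_i=\infty$ and may be ignored. The remaining $T_i$ are independent and uniform on $(0,c_i]$, where $c_i=q(y_i)/u(y_i)$. Put

$$
M_\varepsilon=\sum_i\omega_i\,\frac{\mathbf 1\{T_i\le\varepsilon\}}{\min(\varepsilon,c_i)} .
$$

For $\varepsilon'<\varepsilon$, the probability of $T_i\le\varepsilon'$ given $T_i\le\varepsilon$ is $\min(\varepsilon',c_i)/\min(\varepsilon,c_i)$. Thus $M_\varepsilon$ is a non-negative martingale as $\varepsilon$ decreases, with mean $\sum_i\omega_i/c_i$. If $J$ is not isolated then $M_\varepsilon\ge1/2$ for some $\varepsilon$. By Doob's maximal inequality this has probability at most $2\sum_{i\in J}\omega_iu(y_i)/q(y_i)$.

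Given $S$ and $(y_i)_{i\in J}$, the probability that $J$ is isolated is therefore at least

$$
\prod_{i\notin J}\big(1-q(x_i)\big)\left[\prod_{i\in J}q(y_i)-2\sum_{i\in J}u(y_i)\,\omega(x_i,y_i)\prod_{k\in J\setminus\{i\}}q(y_k)\right].
$$

This also holds when some $q(y_i)$ vanishes, since the expression is then non-positive. Write

$$
p=\pi E_yq(y),\qquad \mu_i=\pi E_y[u(y)\omega(x_i,y)],\qquad Z_i=1+p-q(x_i)\ge1-q_0.
$$

Multiplying the lower bound by $\pi^{|J|}$, integrating over $(y_i)_{i\in J}$ and summing over $J$ gives

$$
\sum_J\prod_{i\notin J}\big(1-q(x_i)\big)\Big[p^{|J|}-2\sum_{i\in J}\mu_ip^{|J|-1}\Big]
=\Big(1-2\sum_{i=1}^n\frac{\mu_i}{Z_i}\Big)\prod_{i=1}^nZ_i\ \ge\ (1-c)\prod_{i=1}^nZ_i,
$$

where the last step uses (iii). Taking the expectation over $S$ and applying (10) completes the proof. □

The second lemma supplies conditions (i) and (ii) for program (7). Fix $\beta$, a class $j$, and the observations of the other class. Let $n=m_j$ and let $S=(x_1,\dots,x_n)$ be the observations of class $j$. Assume that $R=1$ and $\lambda_j\le1/2$, and define

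$$
\Theta=\{(w,t,\tau):\|w\|\le1,\ |t|\le1,\ \tau\ge2\lambda_j\},\qquad
d(\theta,\theta')=\|w-w'\|+|t-t'|+|\ln(\tau'/\tau)| .
$$

Let $\theta(S)=(w,w^T\hat x_j,\tau_j)$, where $(w,\tau_0,\tau_1)$ solves (7). This lies in $\Theta$ by (8). For $\theta\in\Theta$ and $\|x\|\le1$ put

$$
r(\theta,x)=w^Tx-t\in[-2,2],\qquad \ell(\theta,x)=\frac{r(\theta,x)^2}{2\tau},\qquad g(\theta,x)=\frac{|r(\theta,x)|}{\tau}.
$$

**Lemma 2** *For all $\theta,\theta'\in\Theta$ and $\|x\|\le1$,*

$$
\ell(\theta,x)-\ell(\theta',x)\le g(\theta,x)\,d(\theta,\theta'). \tag{11}
$$

*Moreover, condition (ii) of Lemma 1 holds with*

$$
\omega(\theta,x,y)=\frac{5\beta g(\theta,x)+5\beta g(\theta,y)+10(1-\beta)+2}{\lambda_jn}.
$$

*Proof* Write $r=r(\theta,x)$, $r'=r(\theta',x)$, $D=\|w-w'\|$, $\rho=\ln(\tau'/\tau)$ and $d=d(\theta,\theta')$. Note that $|r-r'|+|\rho|\le d$. With $\bar r=\min(|r|,|r'|)$, the bounds $e^{-\rho}\ge1-|\rho|$ and $\bar r^2\le2|r|$ give

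$$
r^2-r'^2e^{-\rho}\le r^2-\bar r^2+\bar r^2|\rho|\le2|r|\big(|r-r'|+|\rho|\big).
$$

Dividing by $2\tau$ proves (11). Since $1-e^\rho\le|\rho|$, we also have

$$
\langle\nabla_\theta\ell(\theta,x),\theta'-\theta\rangle=\frac r\tau(r'-r)+\frac{r^2}{2\tau}(1-e^\rho)\le g(\theta,x)\,d. \tag{12}
$$

The minimum over $t$ of $n^{-1}\sum_i\ell(\theta,x_i)$ is $\hat\sigma_j(w)^2/(2\tau)$, attained at $t=w^T\hat x_j$. So (7) is equivalent to minimising, over $\zeta=(\theta,\tau_{1-j})\in\Theta\times(0,\infty)$, the function

$$
\Phi_S(\zeta)=\frac1n\sum_{i=1}^nf(\theta,x_i)+\lambda_j\Omega(\theta)+\Psi(\zeta).
$$

Here $f(\theta,x)=\beta\ell(\theta,x)+(-1)^j(1-\beta)w^Tx$, $\Omega(\theta)=\|w\|^2/2-\ln\tau$, and $\Psi$ does not depend on $S$. All three are convex and differentiable. The Bregman divergence $B(\theta',\theta)=\Omega(\theta')-\Omega(\theta)-\langle\nabla\Omega(\theta),\theta'-\theta\rangle$ satisfies

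$$
B(\theta',\theta)+B(\theta,\theta')=D^2+e^\rho+e^{-\rho}-2\ge D^2+\rho^2 .
$$

Now let $S'$ be as in (ii), and let $\zeta,\zeta'$ be the minimisers for $S,S'$, with components $\theta,\theta'$. Optimality of $\zeta'$ gives

$$
\Phi_{S'}(\zeta)-\Phi_{S'}(\zeta')\ge\lambda_jB(\theta,\theta').
$$

Let $\Phi^-=\Phi_S-n^{-1}\sum_{i\in I}f(\cdot,x_i)$ be the part common to the two objectives. Convexity of $\Phi^--\lambda_j\Omega$ and the optimality condition $\langle\nabla\Phi_S(\zeta),\zeta'-\zeta\rangle\ge0$ give

$$
\Phi^-(\zeta')-\Phi^-(\zeta)\ge\lambda_jB(\theta',\theta)-\frac1n\sum_{i\in I}\langle\nabla f(\theta,x_i),\theta'-\theta\rangle .
$$

Adding these two inequalities, and then using (11) and (12), we obtain

$$
\lambda_j(D^2+\rho^2)\le\frac1n\sum_{i\in I}\Big[f(\theta,y_i)-f(\theta',y_i)+\langle\nabla f(\theta,x_i),\theta'-\theta\rangle\Big]\le Gd,
$$

where $G=n^{-1}\sum_{i\in I}[\beta g(\theta,x_i)+\beta g(\theta,y_i)+2(1-\beta)]$.

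Put $\nu=2|I|/n$. The two empirical means differ by at most $\nu$, so $|t-t'|\le D+\nu$ and $d\le2D+|\rho|+\nu$. Hence

$$
d^2-2\nu d\le\big(\max\{d-\nu,0\}\big)^2\le5(D^2+\rho^2)\le5Gd/\lambda_j .
$$

Thus $d\le5G/\lambda_j+2\nu$. Since $\lambda_j\le1/2$ we have $2\nu\le2|I|/(\lambda_jn)$, which gives (ii). □

*Proof of Proposition 1* Dividing the inputs, the $\tau_j$ and the $\lambda_j$ by $R$ changes the objective only by a positive factor and an additive constant, so we may take $R=1$. Then $\sigma_j(w)\le1$. If $\lambda_j>1/2$, the claim follows from (8).

Otherwise condition on the other class and use the setting of Lemma 2. We apply Lemma 1 with

$$
a=\lambda_j/64,\qquad q=2a\ell,\qquad u=2ag,\qquad q_0=1/32 .
$$

Indeed $q\le4a/(2\lambda_j)=q_0$, and (i) and (ii) hold by Lemma 2.

From now on $r,g,q$ are evaluated at $\theta(S)=(w,t,\tau)$. Let $\mathcal B$ be the event $\sigma_j(w)>\tau$. On $\mathcal B$ we have $E_yr(y)^2\ge\sigma_j(w)^2>\tau^2$, and we set $\pi=\tau^2/E_yr(y)^2$. Off $\mathcal B$ we set $\pi=0$. By Cauchy–Schwarz and (8),

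$$
\pi E_yg(y)^2\le1,\qquad \pi E_yg(y)\le\sqrt\pi\le1,\qquad \frac1n\sum_ig(x_i)\le\frac{\hat\sigma_j(w)}\tau\le1 .
$$

The left-hand side of (iii) is therefore at most

$$
\frac{4a}{\lambda_j}\big(5\beta+5\beta+10(1-\beta)+2\big)=\frac34,
$$

so (iii) holds with $c=24/31$.

On $\mathcal B$ we have $\pi E_yq(y)=a\tau$. All factors in Lemma 1 are positive, so with $\xi_i=a\tau-q(x_i)$ it yields

$$
E\Big[\mathbf 1_{\mathcal B}\prod_{i=1}^n(1+\xi_i)\Big]\le\frac{31}7<5. \tag{13}
$$

On $\mathcal B$ we also have $\tau<1$. Using (8) and $r^4\le4r^2$,

$$
\frac1n\sum_i\xi_i=\frac{a(\tau^2-\hat\sigma_j(w)^2)}{\tau}\ge2a\lambda_j,
\qquad
\frac1n\sum_i\xi_i^2\le a^2\tau^2+\frac{4a^2\hat\sigma_j(w)^2}{\tau^2}\le5a^2 .
$$

Since $\xi_i\ge-1/32$ we have $\ln(1+\xi_i)\ge\xi_i-\xi_i^2$. So on $\mathcal B$ the logarithm of the product in (13) is at least

$$
n(2a\lambda_j-5a^2)=\frac{123}{4096}\,n\lambda_j^2=\frac{123\cdot36}{4096}\,L\ge L .
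$$

Hence $P(\mathcal B)\le5e^{-L}$. □

The barrier $-\lambda_j\ln\tau_j$ is what makes the scale variable stable at every magnitude. Its values vary by more than a constant multiple of $\lambda_j$, but it costs only a constant multiple of $\lambda_j$ in the objective. This is the familiar duality gap calculation for barrier methods (Boyd and Vandenberghe 2004, Sect. 11.2).

**Proposition 2** *For every sample, the solution of (7) satisfies*

$$
(1-\beta)w^T\hat\Delta-\beta(\tau_0+\tau_1)\ge\hat H(\beta)-\tfrac94\lambda .
$$

*Proof* Let $F$ be the objective of (7) without its last sum. Its infimum is $-\hat H(\beta)$. For any feasible $(v,\tau_0',\tau_1')$, convexity of $F$ and first-order optimality give

$$
F(v,\tau_0',\tau_1')-F(w,\tau_0,\tau_1)\ge-\lambda w^T(v-w)+\sum_j\lambda_j\Big(\frac{\tau_j'}{\tau_j}-1\Big)\ge-\frac54\lambda,
$$

because $w^T(v-w)\le\|w\|-\|w\|^2\le1/4$. Thus $-F(w,\tau_0,\tau_1)\ge\hat H(\beta)-5\lambda/4$. By (8),

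$$
-F(w,\tau_0,\tau_1)=(1-\beta)w^T\hat\Delta-\beta(\tau_0+\tau_1)+\lambda,
$$

and the claim follows. □

From the solution of (7) we form the level and the bias

$$
\kappa_\beta=\frac{w^T\hat\Delta-\lambda/2}{\tau_0+\tau_1},\qquad
b_\beta=w^T\hat x_1-\frac{\lambda_1}2-\kappa_\beta\tau_1=w^T\hat x_0+\frac{\lambda_0}2+\kappa_\beta\tau_0. \tag{14}
$$

**Corollary 1** *Suppose that (4) and (9) hold for both classes, which for a fixed $\beta\in(0,1)$ has probability at least $1-12e^{-L}$. Then*

$$
\hat H(\beta)\le H(\beta)+3\lambda. \tag{15}
$$

*If in addition $\hat H(\beta)\ge3\lambda$, then*

$$
\kappa(w,b_\beta)\ge\kappa_\beta\ge\frac{\beta}{1-\beta}. \tag{16}
$$

*Proof* Proposition 2 gives

$$
(1-\beta)(w^T\hat\Delta-\lambda/2)-\beta(\tau_0+\tau_1)\ge\hat H(\beta)-3\lambda .
$$

By (4) and (9) the left-hand side is at most $h_\beta(w)\le H(\beta)$, which proves (15). If $\hat H(\beta)\ge3\lambda$, the left-hand side is non-negative, so $\kappa_\beta\ge\beta/(1-\beta)>0$. By (4) and (14),

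$$
w^T\bar x_1-b_\beta\ge\kappa_\beta\tau_1>0,\qquad b_\beta-w^T\bar x_0\ge\kappa_\beta\tau_0>0,
$$

and (9) completes the proof. □

## 4 Optimisation scheme

It remains to choose $\beta$. We look for a value at which $\hat H$ is large enough for Corollary 1 to apply, and small enough that no direction attains a much higher level. The scheme chooses $\beta$ on a *selection sample* and solves (7) on a *fitting sample*. Each has $m_j$ observations of class $j$. They may be the two halves of the training set, or both may be the whole of it.

**Algorithm 1**

1. **Initialisation.** Compute $\hat\Delta$ on the selection sample. If $\|\hat\Delta\|\le11\lambda$, set $\hat\beta=0$ and return $\kappa_*=0$ with any hyperplane. Otherwise start from the interval $[0,1]$.
2. **$\beta$-step.** Evaluate $\hat H$ on the selection sample at the midpoint of the current interval. If the value exceeds $11\lambda$, repeat with the right half. If it is below $7\lambda$, repeat with the left half. Otherwise let $\hat\beta$ be this midpoint.
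3. **$w$-step.** Solve (7) with $\beta=\hat\beta$ on the fitting sample. Using (14), return $w_*=w$, $b_*=b_{\hat\beta}$ and $\kappa_*=\max\{\kappa_{\hat\beta},0\}$.

**Termination.** The functions $H$ and $\hat H$ are convex and non-negative and vanish at $1$, so they are non-increasing. They are $4R$-Lipschitz, with $H(0)=\|\Delta\|$ and $\hat H(0)=\|\hat\Delta\|$. Throughout the $\beta$-step, $\hat H$ exceeds $11\lambda$ at the left end of the interval and is below $7\lambda$ at the right end. The interval is therefore longer than $\lambda/R\ge6/\sqrt m$. At the $k$th evaluation its length is $2^{1-k}$, so $k<\frac12\log_2m\le\ln m$. Each evaluation is a second-order cone program.

**Theorem 2** *Let $\delta\in(0,1)$, and run Algorithm 1 in either of the following ways:*

*(a) with independent selection and fitting samples, and $L=\ln(28/\delta)$;*

*(b) with one sample in both roles, and $L=\ln\big((16+10\ln m)/\delta\big)$.*

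*Then, with probability at least $1-\delta$,*

$$
\kappa(w_*,b_*)\ \ge\ \kappa_*\ \ge\ \sup_{\|v\|\le1}\frac{v^T\Delta-12\lambda}{s(v)+12\lambda},
\qquad \lambda=6R\sqrt L\Big(\frac1{\sqrt{m_0}}+\frac1{\sqrt{m_1}}\Big). \tag{17}
$$

*In that event, under all class-conditional distributions with the true means and covariances, each class is misclassified with probability at most $1-\alpha_*=1/(1+\kappa_*^2)$.*

*Proof* If the supremum in (17) is positive, it is attained, because the superlevel sets of the ratio at positive levels are closed, convex and bounded, hence weakly compact. Let $v$ be a maximiser in that case, and let $v=0$ otherwise.

Outside an event of probability $4e^{-L}$, the selection sample satisfies (4), and (5) at $v$, for both classes. The algorithm always ensures that $\hat H(\hat\beta)\le11\lambda$ on this sample, so (6) gives $h_{\hat\beta}(v)\le12\lambda$. Equivalently,

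$$
(1-\hat\beta)(v^T\Delta-12\lambda)\le\hat\beta\,(s(v)+12\lambda).
$$

Hence $\hat\beta/(1-\hat\beta)$ is at least the supremum in (17), which is also trivially so when the supremum is not positive. This proves the theorem when the algorithm stops at initialisation, and by (4) it does stop there if $\|\Delta\|\le10\lambda$.

We may thus assume that $H(0)=\|\Delta\|>10\lambda$, and it remains to establish (16) at $\hat\beta$ when $\hat\beta>0$.

(a) Choose a non-random $\beta^\circ\in(0,1)$ with $H(\beta^\circ)=7\lambda/2$. Outside a further event of probability $10e^{-L}$, the selection sample satisfies (9) at $\beta^\circ$ for both classes. By (15), on that sample,

$$
\hat H(\beta^\circ)\le13\lambda/2<7\lambda\le\hat H(\hat\beta).
$$

Monotonicity gives $\hat\beta<\beta^\circ$, and so $H(\hat\beta)\ge7\lambda/2$.

Now condition on the selection sample, which fixes $\hat\beta$. Outside an event of probability $14e^{-L}$, the fitting sample satisfies, for both classes, (4), (5) at a maximiser of $h_{\hat\beta}$, and (9) at $\hat\beta$. By (6) its value of $\hat H(\hat\beta)$ is at least $H(\hat\beta)-\lambda/2\ge3\lambda$, so Corollary 1 gives (16). The total failure probability is at most $28e^{-L}=\delta$.

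(b) Choose a non-random $\beta^\circ\in(0,1)$ with $H(\beta^\circ)=8\lambda$. Outside a further event of probability $12e^{-L}$, both classes satisfy (5) at a maximiser of $h_{\beta^\circ}$ and (9) at $\beta^\circ$. Then (6) and (15) give $\hat H(\beta^\circ)\in[7\lambda,11\lambda]$.

By monotonicity, every non-final step of the bisection has a midpoint different from $\beta^\circ$ and keeps the half that contains $\beta^\circ$. Hence $\hat\beta$ is one of the first $\lfloor\ln m\rfloor$ midpoints of the bisection of $[0,1]$ towards $\beta^\circ$. These points are not random. Outside an event of probability $10e^{-L}\ln m$, inequality (9) holds at all of them for both classes. Since $\hat H(\hat\beta)\ge7\lambda$, Corollary 1 gives (16). The total failure probability is at most $(16+10\ln m)e^{-L}=\delta$. □

Part (a), applied to the two halves of each class, proves (1). Part (b) uses the same input as the original HP-MPM, namely one empirical mean and covariance per class. It has the same order as (a) whenever $\delta\le1/\ln m$.

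**The guarantee as an error rate.** Let $\|v\|\le1$ have separation $\gamma=v^T\Delta>0$, and let $1-\alpha(v)=s(v)^2/(s(v)^2+\gamma^2)$ be its MPM error bound under the true moments. The planar vectors $z=(s(v),\gamma)$ and $z'=(s(v)+12\lambda,\max\{\gamma-12\lambda,0\})$ satisfy

$$
\left\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\right\|\le\frac{2\|z-z'\|}{\|z\|}\le\frac{34\lambda}{\gamma}.
$$

Comparing first coordinates, (17) implies

$$
\sqrt{1-\alpha_*}\le\sqrt{1-\alpha(v)}+34\lambda/\gamma. \tag{18}
$$

When $s(v)=O(\lambda)$, the error certified in (a) is thus $O\big(R^2\ln(2/\delta)/(\gamma^2m)\big)$. This should be compared with the floor of $1/(1+\sqrt m)$ imposed by (3).

## 5 Kernelisation

No step above depends on the dimension. Theorem 2 therefore applies to any measurable feature map $\phi$ into a separable Hilbert space whose kernel satisfies $k(x,x)\le R^2$.

The computation follows the usual route (Lanckriet et al. 2003; Cousins and Shawe-Taylor 2017). Projecting $w$ onto the span of the mapped sample preserves its empirical means and variances and does not increase its norm. Both in (7) and in $\hat H$ we may thus take $w=\sum_ic_i\phi(x_i)$. If $K$ is the kernel matrix, then $\|w\|^2=c^TKc$, while $w^T\hat x_j$ and $\hat\sigma_j(w)^2$ are the mean and variance of the entries of $Kc$ that belong to class $j$. Every step of Algorithm 1 is then a finite-dimensional convex program.

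## 6 Lower bounds

We first show that the order of $\lambda$ in Theorem 2(a) is optimal. The bound applies to every learning procedure, whether or not it uses moments or reports a guarantee.

**Theorem 3** *Let $0<\delta<1/4$, $m\ge\ln(1/(4\delta))$, $0<\gamma\le R/2$ and $0\le s_0\le R/8$, and put*

$$
\eta=\frac R{16}\sqrt{\frac{\ln(1/(4\delta))}{m}} .
$$

*For every possibly randomised procedure that maps a sample to a pair $(w,b)$, there are class distributions on the disc of radius $R$ in $\mathbb R^2$ and a unit vector $v$, with $v^T\Delta=\gamma$ and $s(v)\in\{s_0,s_0+\eta\}$, such that with probability greater than $\delta$,*

$$
\kappa(w,b)\le\frac{\gamma}{s(v)+\eta/2}. \tag{19}
$$

*Proof* Take $R=1$ and, by symmetry, $m_1=m$. For $0\le a\le1/4$, let $\xi_a$ take each of the values $\pm1/2$ with probability $2a^2$, and the value $0$ otherwise. It has mean zero and standard deviation $a$. With $\Delta=\gamma(e_1+e_2)$, let the classes be distributed as

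$$
x_0=-\Delta/2+\xi_{s_0+\eta}\,e_2,\qquad x_1=\Delta/2+\xi_a\,e_1,\qquad a\in\{s_0,\ s_0+2\eta\}.
$$

These are well defined since $\eta\le1/16$, and they lie in the unit disc. For every $w$,

$$
w^T\Delta\le\gamma(|w_1|+|w_2|),\qquad s(w)=a|w_1|+(s_0+\eta)|w_2| .
$$

Let $\mathcal A$ be the event that the output has $|w_1|\ge|w_2|$. If $a=s_0$, take $v=e_1$ and consider $\mathcal A^c$. If $a=s_0+2\eta$, take $v=e_2$ and consider $\mathcal A$. In each case $s(w)\ge(s(v)+\eta/2)(|w_1|+|w_2|)$ on the event considered, so (2) gives (19) there.

Let $P$ and $P'$ be the laws of the sample and the randomisation in the two cases. Write $2a=\sin\varphi$ and $2a=\sin\varphi'$ for the two values of $a$, with $\varphi,\varphi'\in[0,\pi/6]$. Then $|\varphi-\varphi'|\le8\eta/\sqrt3$. The Hellinger affinity of one class 1 observation is $\cos(\varphi-\varphi')$, and its square is at least $1-22\eta^2\ge e^{-44\eta^2}$. Le Cam's inequality (Tsybakov 2009, Lemma 2.3) gives

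$$
P(\mathcal A^c)+P'(\mathcal A)\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\frac12e^{-44m\eta^2}=\frac12(4\delta)^{44/256}>2\delta .
$$

One of the two probabilities therefore exceeds $\delta$. □

Suppose that $\gamma\ge s_0+2\eta$, which is essentially the regime in which the MPM error bound is below $1/2$. Then $s(v)+\eta/2\le\gamma$, and cross-multiplying shows that

$$
\frac{\gamma-\epsilon}{s(v)+\epsilon}>\frac{\gamma}{s(v)+\eta/2}\qquad\text{for }0<\epsilon<\eta/4 .
$$

So no procedure can satisfy (17) with $12\lambda$ replaced by such an $\epsilon$. For $\delta\le1/8$ this matches Theorem 2(a) up to an absolute constant, jointly in $R$, $m_0$, $m_1$ and $\delta$.

Our second result explains why we did not look for a sharper deviation bound on the covariance. A confidence set for the covariance of a class yields a function $U$ that bounds $\sigma(w)$ for all $w$ at once. Any such function pays a logarithm, by a coupon collector argument.

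**Proposition 3** *Let $m\ge2$ and $k=\lceil4m/\ln m\rceil$. Suppose that a rule maps $m$ independent observations to a function $U$ on $\mathbb R^{2k}$, and that for every distribution on the ball of radius $R$,*

$$
P\big(\sigma(w)\le U(w)\text{ for all }w\big)\ge1-\delta .
$$

*Then there are such a distribution, with mean zero, and a unit vector $v$ with $\sigma(v)=0$, for which*

$$
P\Big(U(w)\ge R\sqrt{\tfrac{\ln m}{5m}}\;|v^Tw|\ \text{ for all }w\Big)\ge1-\delta-\frac{\ln m}{4\sqrt m}.
$$

*Proof* Choose a uniformly random $k$-subset $T$ of $\{1,\dots,2k\}$ and a uniformly random index $i_0\notin T$. Draw the observations uniformly from $\{\pm Re_i:i\in T\}$. Call an index $i$ *covered* if $U(w)\ge R|w_i|/\sqrt k$ for all $w$. Since $\sigma(w)^2=(R^2/k)\sum_{i\in T}w_i^2$, all indices of $T$ are covered with probability at least $1-\delta$.

Let $V$ be the set of indices that do not occur in the observations, and let $N=|V\cap T|=|V|-k$. Then

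$$
EN=k(1-1/k)^m\ge ke^{-2m/k}\ge4\sqrt m/\ln m .
$$

Because $(1-2/k)^m\le(1-1/k)^{2m}$, the variance of $N$ is at most $EN$. Chebyshev's inequality gives $P(N=0)\le\ln m/(4\sqrt m)$.

Given the observations, $V\cap T$ is a uniformly random $N$-subset of $V$. Thus $i_0$ is uniform on $V$, and when $N\ge1$ so is a uniformly chosen element of $V\cap T$. It follows that

$$
P(i_0\text{ is not covered})\le P(N=0)+\delta .
$$

The same bound holds for some fixed choice of $T$ and $i_0$. Take $v=e_{i_0}$ and use $k\le5m/\ln m$. □

Let class 1 have this distribution, let class 0 be concentrated at $-Rv$, and let $m_0=m_1=m$. Even with the means known exactly, a level certified through $U$ is at most $\sup_ww^T\Delta/U(w)\le\sqrt{5m/\ln m}$ on the event in Proposition 3. The certified error is then at least $\ln m/(6m)$. On the same problem Algorithm 1, run as in Theorem 2(a), certifies an error of $O(\ln(2/\delta)/m)$ by (18).

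## 7 Conclusions

In this paper we showed that the cost of estimating the moments in a minimax probability machine has order $R\sqrt{\ln(1/\delta)/m}$, in every dimension from two upwards and in kernel feature spaces. This improves the fourth-root allowance of Cousins and Shawe-Taylor (2017), and it goes beyond what any class-wise confidence set for the covariance can provide. As in their formulation, each class is penalised according to its own sample size. The gain comes from certifying only the learned direction, and Proposition 3 shows that a guarantee for all directions at this rate is impossible.

Our results are theoretical and the constants have not been optimised, so for small samples the earlier bounds may be numerically better. Finding the sharp constant would be of practical interest. It also remains open whether the additive $\ln\ln m$ in the confidence parameter of Theorem 2(b) can be removed without splitting the sample.
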